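\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\square$\medskip}
\def\eps{\varepsilon}
\def\E{{\sf E}}
\def\Pr{{\sf Pr}}
\def\pE{\widetilde{\sf E}}
\def\one{{\bf 1}}
\def\cH{{\cal H}}
\def\cI{{\cal I}}
\def\cT{{\cal T}}
\def\sU{{\sf U}}
\def\sD{{\sf D}}
\def\sK{{\sf K}}
\def\sM{{\sf M}}
\def\sR{{\sf R}}
\def\sX{{\sf X}}
\def\sP{{\sf P}}

\begin{document}

\title{R\'enyi Thresholds: The Limits of Sum-of-Squares for Hidden Submatrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k\times k$ submatrix with entries drawn from $P$ is hidden in an $n\times n$ matrix with entries drawn from $Q$. For $Q=N(0,\sigma_0^2)$ and $P=N(0,\sigma_1^2)$ with $\sigma_1^2>2\sigma_0^2$, Kannan and Vempala found the hidden rows at $k\approx n^{\sigma_0^2/\sigma_1^2}$, far below $\sqrt n$. Their algorithm treats each row as a separate {\it hub} and never uses the submatrix. We prove that the Sum-of-Squares hierarchy, which can use it, needs $\Theta(\log n)$ levels to improve their exponent.

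More generally, we determine the Sum-of-Squares threshold for every fixed pair $P\ll Q$. Its exponent is $\min\{1/2,\,1-1/\alpha^*\}$, where $\alpha^*$ is the order at which the R\'enyi divergence of $P$ from $Q$ becomes infinite. The lower bound holds even when the program constrains the histogram of entries in every chosen row. It also extends to tensors and to distributions that vary with $n$. It therefore contains the lower bound of Barak et al.\ for planted clique and, for $k\le n^{1/2-\Omega(1)}$, that of Jones et al.\ for densest subgraph. It also gives the optimal number of levels, $\Theta((\log n)^{1/(r-1)})$, for cliques in $r$-uniform hypergraphs.

The proof uses no graph matrices. We bound the Taylor coefficients, in the planting density, of the {\it inverse} of the moment matrix. Positivity then follows by continuity from density zero.
\end{abstract}

\section{Introduction}

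A set of $k$ indices can be hidden in a random matrix by redrawing the entries of its submatrix from a different distribution. In the best-known case, the planted clique, exhaustive search succeeds at $k=O(\log n)$. Known polynomial-time algorithms need $k=\Omega(\sqrt n)$ \cite{AKS}, and the Sum-of-Squares (SoS) hierarchy does essentially no better \cite{BHK}.

Kannan and Vempala \cite{KV} discovered that the exponent $1/2$ is not universal. Suppose the background entries are $N(0,\sigma_0^2)$ and the planted ones are $N(0,\sigma_1^2)$, with $\sigma_1^2>2\sigma_0^2$. Then row sums of truncated likelihood ratios identify the planted rows once $k$ exceeds $n^{\sigma_0^2/\sigma_1^2}$ by a polylogarithmic factor. Their Statistical Query lower bound covers the range $\sigma_1^2\le(2+o(1))\sigma_0^2$, so it leaves open whether the new exponent is the right one. There is reason to doubt it. The algorithm works for {\it hidden hubs}, where the special entries of different rows lie in unrelated columns, and so it discards all the submatrix structure. Kannan and Vempala also asked what happens for general distributions, and whether divergence of the $\chi^2$ distance is the right criterion. We settle these questions for the SoS hierarchy.

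\paragraph{Model.}
Let $P\ll Q$ be distributions on a standard Borel space, and let $L=dP/dQ$. Fix $r\ge2$. The input $G=(G_e)$ has one entry for each $r$-subset $e$ of $[n]$, so $r=2$ gives a symmetric matrix. In the {\it null} model the entries are independent with law $Q$. In the {\it planted} model the entries inside a hidden $k$-set $S$ have law $P$ instead.

We describe $S$ by Boolean variables $x_1,\dots,x_n$ and write $x_U=\prod_{v\in U}x_v$. Let $\cT$ be a family of measurable sets, called {\it tests}, and let $\eps>0$ be a tolerance. The {\it submatrix program} is
\begin{align}
\Big|\sum_v x_v-k\Big|&\le n^\eps\sqrt k,\label{size}\\
\Big|\sum_{e\supseteq W}\big(\one_T(G_e)-P(T)\big)x_e\Big|&\le n^\eps\Big(1+\sqrt{P(T)k^{r-|W|}}\Big)
&&\text{for } T\in\cT,\ |W|<r,\label{hist}\\
x_e&=0&&\text{whenever } L(G_e)=0.\label{supp}
\end{align}
For $W=\emptyset$, constraint (\ref{hist}) says that the chosen submatrix has the histogram of $P$. For $W=\{v\}$ it says the same of each chosen row, which is the information that hub algorithms use. With polynomially many tests, the planted set satisfies the program with high probability, by Bernstein's inequality.

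Write each two-sided constraint as two inequalities $g\ge0$. A {\it level-$d$ solution} is a linear functional $\pE$ on polynomials modulo $x_v^2=x_v$ such that $\pE 1=1$,
\[
\pE[f^2]\ge0\quad\text{and}\quad \pE[gf^2]\ge0\qquad\text{for every constraint $g$ and every $f$ of degree at most $d$},
\]
and $\pE x_U=0$ whenever $U$ contains an $e$ with $L(G_e)=0$. This is a semidefinite program of size $n^{O(d)}$. If it has no solution, level $d$ {\it refutes} the program. SoS distinguishes the two models by refuting the program on null inputs.\\

{\it Q. For which $P$, $Q$ and $k$ can SoS do this? Can it beat the exponent of the hub algorithm?}

\paragraph{Main results.}
The answer depends only on the order at which the R\'enyi divergence becomes infinite. Let
\[
\alpha^*=\sup\{\alpha\ge1:\E_QL^\alpha<\infty\},\qquad \kappa=\min\Big\{\frac12,\ 1-\frac1{\alpha^*}\Big\}.
\]

\begin{theorem}\label{thm:fixed}
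Let $r=2$. Fix distinct $P\ll Q$ and constants $\delta>0$ and $0<\eps\le\delta/4$. The following hold with high probability on null inputs.
\begin{enumerate}
\item For $1\le k\le n^{\kappa-\delta}$ and any polynomial-size family of tests, the program has a solution at level $\Omega(\log n)$.
\item For $k\ge n^{\kappa+\delta}$, level $2$ refutes the program with one suitable test. This holds along an infinite sequence of $n$. It holds for all large $n$ if $\kappa=1/2$, or if $\ln P(L>s)/\ln s$ converges as $s\to\infty$.
\item For $k\ge n^\delta$, level $O(\log n)$ refutes the program with the single test $\{L>1\}$.
\end{enumerate}
For $Q=N(0,\sigma_0^2)$ and $P=N(0,\sigma_1^2)$, all three parts hold for all large $n$, with
\[
\kappa=\min\{1/2,\ \sigma_0^2/\sigma_1^2\}.
\]
\end{theorem}

So for $\sigma_1^2>2\sigma_0^2$, the linear-time algorithm of \cite{KV} has the same exponent as $o(\log n)$ levels of SoS. For general distributions, an infinite $\chi^2$ distance is necessary for a polynomial gain over $\sqrt n$, but it is not sufficient: some R\'enyi divergence of order strictly below $2$ must be infinite.

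Part 1 also bears on recovery. Apply it to the $n-k$ unplanted indices of a planted input. It gives a solution with $\pE x_v=0$ for every planted $v$.

Part 1 is a special case of our main theorem, in which everything except $r$ and $b$ may depend on $n$.

\begin{theorem}\label{thm:main}
For all $r\ge2$ and $b\ge1$ there is $c>0$ such that the following holds. Let $1<\alpha\le2$, $m=\E_Q\max(1,L)^\alpha$, $0<\eps<1$ and $|\cT|\le n^b$. Suppose that $k$ and the integer $d\ge1$ satisfy
\[
1\le k\le n^{1-1/\alpha-\eps}\qquad\text{and}\qquad (d/\eps)^{r-1}\ln m+\ln(2d/\eps)\le c\,\eps\ln n .
\]
Then, with probability $1-O(n^{-\eps/(10r)})=1-o(1)$ over the null model, the submatrix program has a level-$d$ solution.
\end{theorem}

The theorem makes no assumption on the shape of $P$ or $Q$, and it adds no noise to $P$. The non-symmetric matrix of \cite{KV} is an off-diagonal block of a symmetric one. It is covered too, because the proof is unchanged if the sums in (\ref{size}) and (\ref{hist}) are restricted to fixed sets of indices or entries, with (\ref{size}) centered accordingly.

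The closest earlier results concern two-valued entries. Barak, Hopkins, Kelner, Kothari, Moitra and Potechin \cite{BHK} proved the level-$d$ lower bound $k=n^{1/2-O(\sqrt{d/\log n})}$ for planted clique. Jones, Potechin, Rajendran and Xu \cite{JPRX} proved a lower bound at $n^{\Omega(1)}$ levels for densest subgraph, up to the log-density threshold. That threshold was also established for Sherali--Adams \cite{CM} and for low-degree polynomials \cite{DMW}. Applied to the graph of Gaussian entries above one cutoff, these results already suggest the exponent $\sigma_0^2/\sigma_1^2$. They do not cover a program that sees the entries themselves, where every scale of the tail is critical at once.

Other lower bounds treat a shifted Gaussian mean at degree four \cite{DM}, and slightly denser subgraphs and PCA problems at higher degree \cite{PR}. The reductions from planted clique in \cite{BBH} need light-tailed likelihood ratios. Section \ref{sec:cor} derives the bounds of \cite{BHK} and \cite{JPRX} from Theorem \ref{thm:main}, along with a bound for hypergraph cliques that we have not found in the literature. Two refinements for planted clique are not implied by ours: the exact constraint $\sum_v x_v=k$ \cite{Pang}, and the size $\Omega(\sqrt n)$ at degree four \cite{XFQT}.

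\paragraph{Techniques.}
Our solution is the pseudo-calibrated functional of \cite{BHK}: expand the unnormalized posterior moments of $x$ in the planting density, and truncate. The difficulty is to prove that its moment matrix is positive semidefinite. The proofs in \cite{BHK,PR,JPRX} expand this matrix in graph matrices and factor it along vertex separators. We do neither.

Let the planting density be proportional to $t^2$, and normalize the moment matrix $M(t)$ so that $M(0)=I$. A continuous path of symmetric matrices starting at $I$ stays positive definite as long as it stays invertible. So it is enough to find an approximate inverse, and the natural candidate is the truncated Taylor series of $M(t)^{-1}$. (The use of a zero-free disc is in the spirit of Barvinok's interpolation method \cite{Bar}.)

Each Taylor coefficient is a low-degree function of $G$. It can therefore be computed from the action of $M(t)$ on low-degree vector-valued functions of $G$. On those functions, the quadratic form of $M(t)$ is a second moment in the {\it planted} model, where the variables are independent, and it factors into a few explicit operators. The first operator records the effect of planting more indices. It is close to the identity when sets are weighted by their likelihood ratio to the power $-1$. The second averages indices out. It is close to the identity for the power $-(\alpha-1)$, provided $k\ll n^{1-1/\alpha}$. The two estimates can be combined when $\alpha-1\le1$. This explains both terms in the formula for $\kappa$.

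Several questions remain. (1) For the Gaussian pair, Theorem \ref{thm:main} loses a factor $\exp(\tilde O(\sqrt{d\log n}))$ in $k$. Can this be reduced to $(\log n)^{O(d)}$? (2) Can (\ref{size}) be replaced by an equality? (3) Our lower bound is for one hierarchy. Is there a reduction from planted clique, as asked in \cite{KV}?

\section{Refutation above the threshold}

This section proves parts 2 and 3 of Theorem \ref{thm:fixed}. The three arguments are SoS versions of the hub test of \cite{KV}, the spectral test, and exhaustive search.

\begin{prop}\label{prop:upper}
Fix $\delta>0$ and $0<\eps\le\delta/4$, and let $k\ge n^\delta$. Let $T\in\cT$, $p_1=P(T)$ and $p_0=Q(T)$. With high probability on null inputs, the program is refuted
\begin{enumerate}
\item[(a)] at level $2$, if $r=2$, $kp_1\ge n^{3\delta/4}$ and $np_0=o(kp_1)$;
\item[(b)] at level $2$, if $r=2$, $p_1-p_0$ is a positive constant and $k/\sqrt n\to\infty$;
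\item[(c)] at level $O((\log n)^{1/(r-1)})$, if $p_1-p_0$ is a positive constant.
\end{enumerate}
\end{prop}
\begin{proof}
Suppose $\pE$ is a solution at level $\ell=O(\log n)$. A monomial $x_U$ is its own square. So for $|U|\le\ell$ we have $\pE x_U\ge0$, and we may multiply any constraint by $x_U$. Applying this repeatedly to (\ref{size}) gives
\begin{equation}\label{extend}
\sum_{|B|=i,\ B\cap U=\emptyset}\pE x_{U\cup B}=(1+o(1))\frac{k^i}{i!}\,\pE x_U\qquad(i\le r,\ |U|+i\le\ell).
\end{equation}

(a) By the Chernoff bound, every row has at most $2np_0+O(\log n)=o(kp_1)$ entries in $T$. Also $\pE x_ux_v\le\pE x_v$, since $x_v(1-x_u)$ is a square. Multiply (\ref{hist}) for $W=\{v\}$ by $x_v$. The tolerance is $o(kp_1)$, so
\[
o(kp_1)\,\pE x_v\ \ge\ \sum_{u\ne v}\one_T(G_{uv})\,\pE x_ux_v\ \ge\ (1-o(1))kp_1\,\pE x_v .
\]
Hence $\pE x_v=0$ for all $v$, which contradicts (\ref{size}).

(b) The matrix with off-diagonal entries $\one_T(G_{uv})-p_0$ and zero diagonal has norm $O(\sqrt n)$ \cite{FK}. The matrix $(\pE x_ux_v)$ is positive semidefinite with trace $O(k)$. So $\sum_e(\one_T(G_e)-p_0)\pE x_e=O(k\sqrt n)$. But (\ref{hist}) and (\ref{extend}) make this sum $(p_1-p_0+o(1))k^2/2$.

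(c) Put $\psi_e=\one_T(G_e)-p_1$, $\gamma=(p_1-p_0)/2$ and $\ell=\lceil C(\ln n)^{1/(r-1)}\rceil$, with $C$ large. By Hoeffding's inequality and a union bound, every $\ell$-set $V$ has $\sum_{e\subseteq V}(\psi_e+\gamma)\le0$. Multiply by $\pE x_V$ and sum over $V$ to get
\[
\sum_{|U|=\ell-r}\ \sum_{e\cap U=\emptyset}(\psi_e+\gamma)\,\pE x_{U\cup e}\le0 .
\]
By (\ref{extend}), the sum of $\pE x_{U\cup e}$ over those $e$ that meet $U$ is $O(\ell^rk^{r-1})\pE x_U$. So (\ref{hist}) with $W=\emptyset$ and (\ref{extend}) show that the inner sum is $(\gamma/r!+o(1))k^r\,\pE x_U$. Also $\sum_U\pE x_U>0$, by iterating (\ref{extend}). This is a contradiction.
\end{proof}

Taking $T=\{L>1\}$ in (b) and (c) gives part 3 of Theorem \ref{thm:fixed}, and part 2 when $\kappa=1/2$.

If $\kappa<1/2$, choose $\alpha>\alpha^*$ with $1-1/\alpha\le\kappa+\delta/5$. There are arbitrarily large $s$ with
\begin{equation}\label{tail}
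P(L>s)\ge s^{1-\alpha},
\end{equation}
since otherwise $\E_QL^{\alpha'}=\E_PL^{\alpha'-1}$ would be finite for all $1<\alpha'<\alpha$. For such $s$, take $n=\lceil s^\alpha\rceil$ and $T=\{L>s\}$. Then $kp_1\ge n^{4\delta/5}$ and $np_0\le np_1/s\le2n^{-4\delta/5}kp_1$, so (a) applies. If $\ln P(L>s)/\ln s$ converges, its limit is $1-\alpha^*$. Then (\ref{tail}) holds for all large $s$, and we can take $s=n^{1/\alpha}$ for every large $n$.

For Gaussians with $\sigma_1>\sigma_0$, we have $P(L>s)=s^{-\sigma_0^2/(\sigma_1^2-\sigma_0^2)+o(1)}$, so $1-1/\alpha^*=\sigma_0^2/\sigma_1^2$. For $\sigma_1<\sigma_0$, the ratio $L$ is bounded and $\kappa=1/2$.

\section{Sum-of-Squares lower bounds}

We now prove Theorem \ref{thm:main}. Implied constants depend only on $r$ and $b$. Define
\[
\eta=\frac{\eps}{10r},\quad\theta=n^{-\eta},\quad\rho=\frac{k}{n\theta^4},\quad
D_0=\Big\lceil\frac d\eta\Big\rceil,\quad J=\Big\lceil\frac{6d+2r+b+2}{\eta}\Big\rceil,\quad D=D_0+J .
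\]
We plant each index independently with probability $t^2\rho$, so the target value of $t$ is $\theta^2$.

The hypothesis $\ln(2/\eps)\le c\eps\ln n$ forces $\theta\to0$. Also $D=O(d/\eps)$. So for any prescribed constant $C$, a small enough $c$ gives
\begin{equation}\label{params}
D^C\le\theta^{-1/2},\qquad m^{D^{r-1}}<\theta^{-1},\qquad n\rho^\alpha\le\theta^{16},\qquad 1/n\le\rho<1 .
\end{equation}

Until Section \ref{sec:pos} we assume that $L$ is bounded. The bound will not appear in any estimate. We also append an independent uniform $[0,1]$ coordinate to every entry, under both $P$ and $Q$. This leaves $L$ unchanged and makes both measures atomless. By the isomorphism theorem for atomless measures on standard Borel spaces \cite[Theorem 17.41]{Kec}, there is then a Borel bijection $\Phi$ that carries $Q$ to $P$.

We use the Efron--Stein decomposition \cite[Chapter 8]{OD}. A square-integrable function of independent variables is an orthogonal sum of {\it components}, one for each set $H$ of variables. The component for $H$ depends only on the variables in $H$ and has mean zero in each of them. When $H$ is a set of entries, $V(H)$ denotes the set of indices that they contain.

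Let $\E_v$ integrate out, under $Q$, all entries containing the index $v$, and let $\Pi_B=\prod_{v\in B}(I-\E_v)$. This is the orthogonal projection onto the components with $B\subseteq V(H)$.

\subsection{The moment matrix}

For $U\subseteq[n]$ define
\[
L_U=\prod_{e\subseteq U}L(G_e),\qquad \mu_U=\rho^{|U|}L_U,\qquad w_U=\rho^{|U|}\prod_{e\subseteq U}\max(1,L(G_e)).
\]
Let $x$ have independent Bernoulli$(t^2\rho)$ coordinates and support $S$, and put $Z_t[f]=\E_x[f(x)L_S]$. Since $\E_vL_V=L_{V\setminus\{v\}}$, M\"obius inversion gives $x_UL_S=\sum_{V\supseteq U}x_V\,\Pi_{V\setminus U}L_V$. Hence
\begin{equation}\label{Z}
Z_t[x_U]=\sum_{j\ge|U|}t^{2j}z_{U,j},\qquad z_{U,j}=\sum_{V\supseteq U,\ |V|=j}\Pi_{V\setminus U}\,\mu_V .
\end{equation}
Let $\widetilde Z_t$ be the linear functional that keeps only the terms with $j\le D$. Our solution is
\[
\pE=\widetilde Z_{\theta^2}\big/\widetilde Z_{\theta^2}[1].
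\]
Every $z_{U,j}$ is a multiple of $L_U$, so (\ref{supp}) is respected.

We encode the other constraints by {\it multipliers} $q_t=1+t\xi_t$, where $\xi_t$ is one of
\begin{equation}\label{xi}
0,\qquad \pm\frac{\sum_v(x_v-t^2\rho)}{\sqrt{n\rho}},\qquad
\pm\frac{\sum_{e\supseteq W}(\one_T(G_e)-P(T))x_e}{1+\sqrt{P(T)(n\rho)^{r-|W|}}}.
\end{equation}
There are $O(n^{r+b})$ multipliers. The coefficients of each one, as a polynomial in $t$ and $x$, have total absolute value at most $3n^r$. Since $\theta^{-2-2r}\le n^\eps$, every constraint in (\ref{size}) and (\ref{hist}) is a nonnegative combination of $1$ and some $q_{\theta^2}$. It is therefore enough to prove
\begin{equation}\label{goal}
\widetilde Z_{\theta^2}[1]\ge\tfrac12\qquad\text{and}\qquad\widetilde Z_{\theta^2}[q_{\theta^2}f^2]\ge0\quad\text{for all multipliers and all $f$ of degree at most $d$}.
\end{equation}

We index the moment matrix by weight rather than by size. Call $A$ {\it heavy} if $w_A\ge n^{-d}$. Every set of size at most $d$ is heavy. Let
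\[
\cI=\{A\subseteq[n]: A\text{ is heavy},\ \mu_A>0\},\qquad \cI_0=\{A\in\cI:|A|\le D_0,\ w_A\le1\}.
\]
Membership of $A$ in either family depends only on the entries inside $A$. Fix a multiplier, and define
\[
M(t)_{A,B}=\frac{Z_t[q_t\,x_Ax_B]}{t^{|A|+|B|}\sqrt{\mu_A\mu_B}}\qquad(A,B\in\cI).
\]
A set $V\supseteq A\cup B$ in (\ref{Z}) contributes the power $t^{|V\setminus A|+|V\setminus B|}$, times any power of $t$ coming from $q_t$. So $M(t)=\sum_jt^jM_j$ is a polynomial with $M_0=I$, and it has the following {\it locality} property.
\begin{quote}
$M_j(A,B)$ is a sum of bounded functions, each depending only on the entries inside some $V\supseteq A\cup B$ with $|V\setminus A|+|V\setminus B|\le j$.
\end{quote}
Let $\sum_jt^jN_j$ be the formal power series inverse of $M(t)$. Define $\widetilde M(t)=\sum_jt^j\widetilde M_j$ in the same way as $M(t)$, but with $\widetilde Z_t$ in place of $Z_t$ and with index set $\cI_0$.

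\subsection{The moments are small}

\begin{lemma}\label{lem:typical}
We have $\E|\cI_0|\le n^{2d}$. With probability $1-O(\theta)$:
\begin{enumerate}
\item[(a)] $|\cI_0|\le n^{3d}$, and every set in $\cI\setminus\cI_0$ has more than $D$ elements;
\item[(b)] $|z_{U,j}|\le2\mu_U/w_U$ for all $U$ and all $j\le D$.
\end{enumerate}
On this event, $\widetilde Z_{\theta^2}[1]\ge1/2$ and $\|\widetilde M_j\|\le6n^{4d+r}$ for every multiplier and every $j$.
\end{lemma}
\begin{proof}
By (\ref{params}), for $1\le j\le D$,
\begin{equation}\label{renyi}
\sum_{|V|=j}\E w_V^\alpha\le(n\rho^\alpha)^jm^{\binom jr}\le\theta^{15j}.
\end{equation}
So with probability $1-O(\theta)$, no set of size at most $D$ has $w_V>1$. The expected number of heavy $j$-sets is at most $n^{2d}\theta^{15j}$. Summing over all $j$ bounds $\E|\cI_0|$, and the sum over $D_0<j\le D$ is $O(\theta)$. Markov's inequality now gives (a).

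For (b), the case $j=0$ is trivial. For $U\subseteq V$ put
\[
\nu_{U,V}=w_U\,\rho^{|V\setminus U|}\prod_{e\subseteq V,\ e\not\subseteq U}L(G_e)\ \le\ w_V .
\]
Then $z_{U,j}=(\mu_U/w_U)(y+y')$, where
\[
y=\sum_V\Pi_{V\setminus U}\big(\nu_{U,V}\one\{\nu_{U,V}\le1\}\big),\qquad
y'=\sum_V\Pi_{V\setminus U}\big(\nu_{U,V}\one\{\nu_{U,V}>1\}\big),
\]
and the sums are over $j$-sets $V\supseteq U$. The terms of $y$ are orthogonal: if $v\in V\setminus V'$, then $\E_v$ kills the term for $V$ and fixes the term for $V'$. Since $1<\alpha\le2$,
\[
\E y^2\le\sum_V\E w_V^\alpha,\qquad \E|y'|\le2^j\sum_V\E w_V^\alpha .
\]
Each $V$ has $2^j$ subsets $U$. By (\ref{renyi}), the probability that some $|y|$ or $|y'|$ exceeds $1$ is at most $\sum_{j\ge1}2\cdot4^j\theta^{15j}=O(\theta)$.

Now (b) gives $|\widetilde Z_{\theta^2}[1]-1|\le2\sum_{j\ge1}\theta^{4j}\le1/2$. The ratio $\mu_U/w_U=\prod_{e\subseteq U}\min(1,L(G_e))$ does not increase as $U$ grows. So for $A,B\in\cI_0$ and $U\supseteq A\cup B$,
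\[
\frac{|z_{U,j}|}{\sqrt{\mu_A\mu_B}}\le\frac{2}{\sqrt{w_Aw_B}}\le2n^d .
\]
Thus $\widetilde M_j$ has entries of size at most $6n^{d+r}$, and it has at most $n^{3d}$ rows.
\end{proof}

\subsection{Planting is close to the identity}

Let $Y$ be a null input. Let $Y^V$ be the result of applying $\Phi$ to the entries inside $V$. Then $Y^V$ has density $L_V$ with respect to the null model. Write $\hat w_A=w_A(Y^A)$.

Consider vectors $h=(h_A)_{A\subseteq[n]}$ of complex square-integrable functions of $Y$. Call $h$ {\it $\ell$-local} if every $h_A$ is a sum of functions, each depending only on the entries inside some $V\supseteq A$ with $|V|\le\ell$. Equivalently, every nonzero component $H$ of $h_A$ has $|A\cup V(H)|\le\ell$. Let $\cH$ be the space of $D$-local vectors. For $0\le s\le1$ define
\[
\|h\|_s^2=\sum_A\rho^{|A|}\,\E\big[(n^d\hat w_A)^{-s}|h_A|^2\big],\qquad
\langle h,h'\rangle=\sum_A\rho^{|A|}\,\E[h_Ah'_A].
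\]
Since $L$ is bounded, these are equivalent Hilbert norms on $\cH$. We use $\|\cdot\|_s$ for the induced operator norms as well. The form $\langle\cdot,\cdot\rangle$ is bilinear, and transposes refer to it. Transposition preserves $\|\cdot\|_0$.

Let $f=(f_A(G))$ be a vector with $f_A=0$ wherever $\mu_A=0$. We identify $f$ with $h$ by
\begin{equation}\label{identify}
g_A=f_A/\sqrt{\mu_A},\qquad h_A(Y)=g_A(Y^A).
\end{equation}
Because $\Phi$ is invertible, this is a bijection. It preserves $\ell$-locality, and $\sum_A\E|f_A|^2=\|h\|_0^2$.

For real $0<|t|\le1$, let $x$ and $S$ be as above and independent of $Y$. Put
\[
F_h=\sum_At^{-|A|}x_A\,g_A(Y^S).
\]
If $f$ and $f'$ are supported on $\cI$, then changing measure by $L_S$ gives
\begin{equation}\label{planted}
\E\big[f^{\top}M(t)f'\big]=\E_{x,Y}\big[q_t\,F_hF_{h'}\big].
\end{equation}
On the right, $q_t$ is evaluated on the input $Y^S$, so $\one_T(G_e)x_e$ becomes $\one_T(\Phi Y_e)x_e$.

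We compute the Fourier expansion of $F_h$ in $x$ in three steps. For $A\subseteq V$, define:
\begin{itemize}
\item $\phi_{A,V}$ substitutes $\Phi Y_e$ for $Y_e$ at every entry inside $V$ but not inside $A$;
\item $\E_{A,V}$ integrates out those same entries;
\item $\Pi_{A,V}$ projects onto the components $H$ such that every index of $V\setminus A$ belongs to an entry of $H$ that lies inside $V$.
\end{itemize}
For complex $t$, define
\begin{align*}
(\sU h)_U&=\sum_{A\subseteq U}t^{|U\setminus A|}\Delta_{A,U}h_A,\qquad\text{where }\Delta_{A,U}=\sum_{A\subseteq V\subseteq U}(-1)^{|U\setminus V|}\phi_{A,V},\\
(\sD h)_V&=\sum_{U\supseteq V}(t\rho)^{|U\setminus V|}\,\E_{V,U}h_U,\\
(\sK h)_W&=\sum_{V\supseteq W}(t\rho)^{|V\setminus W|}\,\Pi_{W,V}h_V .
\end{align*}
For $v\in U\setminus A$ we have $\Delta_{A,U}\E_v=0$, because the terms for $V$ and $V\cup\{v\}$ cancel. Hence
\begin{equation}\label{touch}
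\Delta_{A,U}=\Delta_{A,U}\Pi_{U\setminus A}.
\end{equation}
In particular, if $h_A$ depends only on the entries inside $V_0\supseteq A$, then it contributes only to sets $U\subseteq V_0$. So $\sU$ maps $\cH$ to itself. So do $\sD$ and $\sK$, since they only delete components and shrink the indexing set.

\begin{lemma}\label{lem:fourier}
For $a\in\cH$ let $\Psi_a=\sum_Wt^{-|W|}a_W(Y)\prod_{v\in W}(x_v-t^2\rho)$. Then $F_h=\Psi_{\sK\sD\sU h}$.
\end{lemma}
\begin{proof}
We have $g_A(Y^V)=\phi_{A,V}h_A$. M\"obius inversion in $S$ gives $F_h=\sum_Ut^{-|U|}x_Uu_U$ with $u=\sU h$. Writing $x_v=(x_v-t^2\rho)+t^2\rho$, we get $F_h=\Psi_a$ with $a_W=\sum_{U\supseteq W}(t\rho)^{|U\setminus W|}u_U$.

It remains to check that $\sum_{W\subseteq V\subseteq U}\Pi_{W,V}\E_{V,U}=I$. Take a component $H$, and let $H'$ consist of its entries inside $U$. The projection $\E_{V,U}$ keeps it if and only if $V\supseteq V(H')$. In that case, $\Pi_{W,V}$ keeps it if and only if $V\subseteq W\cup V(H')$. So exactly one $V$ keeps it, namely $W\cup V(H')$.
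\end{proof}

The next lemma is the main step. Each factor is close to the identity, but each in its own norm. Put $\beta=\alpha-1\in(0,1]$.

\begin{lemma}\label{lem:three}
For complex $|t|\le\theta$, each of $\|\sU-I\|_1$, $\|\sD-I\|_\beta$ and $\|\sK-I\|_0$ is $O(D\theta)$.
\end{lemma}
\begin{proof}
Let $\sU_j,\sD_j,\sK_j$ be the coefficients of $t^j$. They equal $I$ for $j=0$. It suffices to bound each by $(2D)^j$ in the stated norm.

{\it The operator $\sU$.} Let $\lambda_A=\hat w_A/\rho^{|A|}$, so that $\|h\|_1^2=n^{-d}\sum_A\E[|h_A|^2/\lambda_A]$. For $A\subseteq V\subseteq U$ and any function $u$, we use $\lambda_U\ge\lambda_V$ and change measure from $P$ to $Q$:
\[
\E\frac{|\phi_{A,V}u|^2}{\lambda_U}\le\E\frac{|\phi_{A,V}u|^2}{\lambda_V}
=\E\bigg[\frac{|u|^2}{\lambda_A}\prod_{e\subseteq V,\ e\not\subseteq A}\frac{L(Y_e)}{\max(1,L(Y_e))}\bigg]\le\E\frac{|u|^2}{\lambda_A}.
\]
The coordinate $(\sU_jh)_U$ involves at most $D^j$ sets $A$, each with $2^j$ sets $V$. So by (\ref{touch}) and Cauchy--Schwarz,
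\[
\|\sU_jh\|_1^2\le n^{-d}(4D)^j\sum_A\ \sum_{|B|=j,\ B\cap A=\emptyset}\E\frac{|\Pi_Bh_A|^2}{\lambda_A}.
\]
Since $B\cap A=\emptyset$, the projection $\Pi_B$ commutes with multiplication by $\lambda_A^{-1/2}$. Each component of $\lambda_A^{-1/2}h_A$ involves at most $D$ indices, so it is kept by at most $D^j$ of these projections. Hence $\|\sU_jh\|_1^2\le(2D)^{2j}\|h\|_1^2$.

{\it The operator $\sD$.} By Cauchy--Schwarz, with sums over $U\supseteq V$ such that $|U|=|V|+j\le D$,
\[
|(\sD_jh)_V|^2\le\Big(\rho^j\sum_U\E_{V,U}\big[(\hat w_U/\hat w_V)^\beta\big]\Big)\Big(\rho^j\sum_U\E_{V,U}\big[(\hat w_V/\hat w_U)^\beta|h_U|^2\big]\Big).
\]
At most $jD^{r-1}$ entries are integrated out, and $\E_P\max(1,L)^\beta\le m$. So the first factor is at most $(n\rho^{1+\beta}m^{D^{r-1}})^j\le1$, by (\ref{params}). Multiply by $\rho^{|V|}(n^d\hat w_V)^{-\beta}$, take expectations, and sum over $V$. Each $U$ occurs at most $D^j$ times, so $\|\sD_jh\|_\beta^2\le D^j\|h\|_\beta^2$.

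{\it The operator $\sK$.} A given component $H$ of $(\sK_jh)_W$ receives contributions only from sets $V$ with $V\setminus W\subseteq V(H)$. There are at most $D^j$ of these. By orthogonality, $\E|(\sK_jh)_W|^2\le\rho^{2j}D^j\sum_V\E|h_V|^2$, where the sum is over $V\supseteq W$ with $|V\setminus W|=j$. Hence $\|\sK_jh\|_0^2\le\rho^jD^{2j}\|h\|_0^2$.
\end{proof}

\subsection{The constraints are small perturbations}

Say that a function of independent variables has {\it degree} at most $\ell$ if each of its components involves at most $\ell$ variables.

\begin{prop}\label{prop:mult}
Let $\xi,F,F'$ be functions of independent variables. Suppose $\xi$ is bounded and has degree at most $u$, and $F,F'\in L^2$ have degree at most $\ell$. Suppose also that, conditioned on any $\ell$ or fewer variables, the second moment of $\xi$ is at most $K^2$. Then
\[
|\E[\xi FF']|\le2^{u/2}(\ell+1)^uK\,\|F\|_{L^2}\|F'\|_{L^2}.
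\]
\end{prop}
\begin{proof}
Let $F_H$ and $F'_{H'}$ be the components. We have $\E[\xi F_HF'_{H'}]=0$ unless $|H\triangle H'|\le u$. For a set $R$ of at most $\ell$ variables, let $\Sigma_R$ be the sum of $F_HF'_{H'}$ over the pairs with $H\cap H'=R$ and $|H\triangle H'|\le u$.

Condition on the variables in $R$. The two factors of each product become independent. Products with different sets $H\triangle H'$ become orthogonal, and each such set arises from at most $2^u$ pairs. Therefore
\[
\E\big[|\Sigma_R|^2\mid R\big]\le2^u\gamma_R\gamma'_R,\qquad\text{where }\gamma_R=\sum_{H\supseteq R,\ |H\setminus R|\le u}\E\big[|F_H|^2\mid R\big]
\]
and $\gamma'_R$ is defined likewise from $F'$. Two applications of Cauchy--Schwarz give
\[
|\E[\xi\Sigma_R]|\le2^{u/2}K\sqrt{\E\gamma_R\,\E\gamma'_R}.
\]
Sum over $R$, apply Cauchy--Schwarz again, and use $\sum_R\E\gamma_R\le(\ell+1)^u\|F\|_{L^2}^2$.
\end{proof}

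\begin{lemma}\label{lem:lambda}
There is an operator $\Lambda(t)$ on $\cH$, polynomial in $t$, with $\langle a,\Lambda(t)a'\rangle=\E[q_t\Psi_a\Psi_{a'}]$ for real $0<|t|\le1$. For complex $|t|\le\theta$ it satisfies $\|\Lambda(t)-I\|_0\le D^{O(1)}\theta$.
\end{lemma}
\begin{proof}
The term $1$ of $q_t$ contributes
\[
\E[\Psi_a\Psi_{a'}]=\sum_W\rho^{|W|}(1-t^2\rho)^{|W|}\,\E[a_Wa'_W].
\]
For $|t|\le\theta$ this is the form of an operator within $O(D\theta)$ of $I$. The same computation gives $\|\Psi_a\|_{L^2}\le\|a\|_0$ for real $0<|t|\le1$.

The remaining term is $t\,p(t)$, where $p(t)=\E[\xi_t\Psi_a\Psi_{a'}]$. Expand it over sets $W,W'$. The expectation over each $x_v$ with $v\in W\cup W'$ is divisible by $t^2$, which cancels the negative powers of $t$. So $p$ is a polynomial, of degree at most $2D+2r$.

For real $0<|t|\le1$, apply Proposition \ref{prop:mult} to the variables $(x_v)$ and $(Y_e)$, with $u=r+1$ and $\ell=2D^r$. Condition on at most $\ell$ variables. In each numerator of (\ref{xi}), at most $\ell$ terms have their centered factor fixed, and each of these is at most $1$ in absolute value. The other terms are orthogonal. Their total second moment is at most $n\rho$ for the size constraint, and at most $P(T)(\ell+n\rho)^{r-|W|}$ for a test constraint. Since $n\rho\ge1$, we may take $K=D^{O(1)}$. Thus $|p(t)|\le D^{O(1)}\|a\|_0\|a'\|_0$ on $[-1,1]$.

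By Bernstein's inequality for polynomials, a polynomial of degree $j$ bounded by $1$ on $[-1,1]$ is bounded by $(\theta+\sqrt{1+\theta^2})^j$ inside the ellipse with foci $\pm1$ and semi-minor axis $\theta$. This ellipse contains the disc $|t|\le\theta$, and the factor is $O(1)$ for $j\le2D+2r$.
\end{proof}

\subsection{The inverse is small}

\begin{lemma}\label{lem:inverse}
For every multiplier and every $j\le J$,
\[
\E\sum_{A,B\in\cI_0}N_j(A,B)^2\le4n^{4d}\theta^{-2j}.
\]
\end{lemma}
\begin{proof}
Multiplying $h_A$ by a function of the entries inside $A$ preserves locality. So we can split $\cH=\cH_+\oplus\cH_-$, where $h_A$ is supported on $\{\hat w_A\ge n^{-d}\}$ in the first summand and on its complement in the second. The splitting is orthogonal in every norm $\|\cdot\|_s$. Under (\ref{identify}), $\cH_+$ consists of the $D$-local vectors $f$ supported on $\cI$.

As $s$ grows, $\|\cdot\|_s$ decreases on $\cH_+$ and increases on $\cH_-$. Hence
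\begin{equation}\label{mono}
\|\sX\|_0\le\|\sX\|_\beta\le\|\sX\|_1\qquad\text{for every operator }\sX:\cH_+\to\cH_- .
\end{equation}

Let $\sM(t)$ be the operator on $\cH_+$ that multiplies by the random matrix $M(t)$ and then projects orthogonally, in $\|\cdot\|_0$, back to $\cH_+$. By (\ref{planted}) and Lemmas \ref{lem:fourier} and \ref{lem:lambda},
\[
\langle h,\sM(t)h'\rangle=\langle\sK\sD\sU h,\ \Lambda\,\sK\sD\sU h'\rangle\qquad(h,h'\in\cH_+).
\]
Both sides are polynomials in $t$, so this holds for all complex $t$.

Fix $|t|\le\theta$. By (\ref{params}), all the errors in Lemmas \ref{lem:three} and \ref{lem:lambda} are $O(\sqrt\theta)$. Let $\iota:\cH_+\to\cH$ be the inclusion. Suppose a map from $\cH_+$ to $\cH$ is within $O(\sqrt\theta)$ of $\iota$ in $\|\cdot\|_s$. Then it can be written as $(\iota+\sX)\sR$, with $\sR:\cH_+\to\cH_+$ and $\sX:\cH_+\to\cH_-$, where $\|\sR-I\|_s$ and $\|\sX\|_s$ are $O(\sqrt\theta)$. Indeed, take $\sR$ to be its $\cH_+$ part, and $\sX$ to be its $\cH_-$ part composed with $\sR^{-1}$.

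Apply this to $\sU\iota$ with $s=1$, obtaining $\sU\iota=(\iota+\sX_1)\sR_1$. By (\ref{mono}), $\|\sX_1\|_\beta=O(\sqrt\theta)$. So we can apply it again with $s=\beta$, obtaining $\sD(\iota+\sX_1)=(\iota+\sX_2)\sR_2$. By (\ref{mono}), $\|\sX_2\|_0=O(\sqrt\theta)$. Therefore
\[
\sM(t)=(\sR_2\sR_1)^{\top}\,\Xi\,(\sR_2\sR_1),\qquad \Xi=(\iota+\sX_2)^{\top}\sK^{\top}\Lambda\sK(\iota+\sX_2),\qquad\|\Xi-I\|_0=O(\sqrt\theta).
\]
In particular, $\sM(t)$ is invertible.

Let $\sP$ multiply each $h_A$ by $\one\{\hat w_A\le1\}$, so that $\|\sP h\|_0\le n^{d/2}\|h\|_1$. On $\cH_+$ we have $\|\cdot\|_1\le\|\cdot\|_\beta\le\|\cdot\|_0$. So for $h\in\cH_+$,
\[
\|\sP\sR_1^{-1}\sR_2^{-1}h\|_0\le(1+o(1))n^{d/2}\|\sR_2^{-1}h\|_1\le(1+o(1))n^{d/2}\|\sR_2^{-1}h\|_\beta\le(1+o(1))n^{d/2}\|h\|_0 .
\]
It follows that $\|\sP\sM(t)^{-1}\sP\|_0\le2n^d$ throughout the disc $|t|\le\theta$. Write $\sM(t)^{-1}=\sum_jt^j{\sf N}_j$. Cauchy's estimate gives
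\[
\|\sP{\sf N}_j\sP\|_0\le2n^d\theta^{-j}.
\]

It remains to compare ${\sf N}_j$ with the random matrix $N_j$. For $j\ge1$,
\[
N_j=\sum_{i\ge1}(-1)^i\sum_{\substack{j_1+\dots+j_i=j\\ j_1,\dots,j_i\ge1}}M_{j_1}\cdots M_{j_i},
\]
and ${\sf N}_j$ is the same expression with a projection onto $\cH_+$ after each factor. By locality, multiplication by $M_j$ takes $\ell$-local vectors supported on $\cI$ to $(\ell+j)$-local vectors supported on $\cI$. So if $f\in\cH_+$ is $D_0$-local and $j\le J$, the projections have no effect, and ${\sf N}_jf=N_jf$.

For $|B|\le D_0$, take $f_B=\one\{B\in\cI_0\}$ and all other coordinates zero. This vector is $D_0$-local and is fixed by $\sP$. Hence
\[
\E\Big[\one\{B\in\cI_0\}\sum_{A\in\cI_0}N_j(A,B)^2\Big]\le4n^{2d}\theta^{-2j}\,\Pr(B\in\cI_0).
\]
Sum over $B$ and use $\E|\cI_0|\le n^{2d}$.
\end{proof}

\subsection{The moment matrix is positive}\label{sec:pos}

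We can now finish the proof of Theorem \ref{thm:main}. Let $N_j^0$ be the restriction of $N_j$ to $\cI_0\times\cI_0$. Apply Markov's inequality to Lemma \ref{lem:inverse}, with a union bound over all multipliers and all $j\le J$. With probability $1-O(\theta)$, the event of Lemma \ref{lem:typical} holds, and for all multipliers and all $j\le J$,
\[
\|N_j^0\|\le n^{2d+r+b+1}\theta^{-j}.
\]
Fix such an input, and fix a multiplier.

Sets in $\cI_0$ have at most $D_0$ elements, and the other sets in $\cI$ have more than $D_0+J$. By locality, $M(t)$ is therefore block diagonal modulo $t^{J+1}$, with $\cI_0$ as a block. On that block, the terms deleted in passing from $Z_t$ to $\widetilde Z_t$ have degree greater than $2D-2D_0\ge J$ in $t$. Consequently
\[
\widetilde M(t)\sum_{j\le J}t^jN_j^0=I+\sum_{j\le J,\ i+j>J}t^{i+j}\widetilde M_iN_j^0 .
\]
The last sum has $O(D^2)$ terms. For $0\le t\le\theta^2$ we have $t^{i+j}\theta^{-j}\le\theta^{i+j}$, so its norm is at most
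\[
O(D^2)\,n^{6d+2r+b+1}\,\theta^{J}=O(D^2/n)<1 .
\]
Thus the real symmetric matrix $\widetilde M(t)$ is invertible for every $t\in[0,\theta^2]$. Since $\widetilde M(0)=I$ and eigenvalues vary continuously, $\widetilde M(\theta^2)$ is positive definite.

The family $\cI_0$ contains every $A$ with $|A|\le d$ and $\mu_A>0$. If $\mu_A=0$, then $\widetilde Z_t$ vanishes on all multiples of $x_A$. Together with Lemma \ref{lem:typical}, this proves (\ref{goal}).

Finally we remove the assumption that $L$ is bounded. Fix $n$, and let $P_i$ be $P$ conditioned on $L\le i$. As $i\to\infty$, the likelihood ratios converge pointwise to $L$, the numbers $P_i(T)$ converge to $P(T)$, and the parameter $m$ converges to its value for $P$. So for large $i$, (\ref{params}) holds for $P_i$, and (\ref{goal}) holds for $P_i$ with probability $1-O(\theta)$, uniformly in $i$. By Fatou's lemma, with probability $1-O(\theta)$ it holds for infinitely many $i$. For each input the quantities in (\ref{goal}) converge, and the conditions are closed. Hence (\ref{goal}) holds for $P$. \hfill$\square$

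\subsection{Consequences}\label{sec:cor}

For part 1 of Theorem \ref{thm:fixed}, we may assume $\kappa\ge\delta$. Choose $1<\alpha<\min\{2,\alpha^*\}$ with $1-1/\alpha\ge\kappa-\delta/2$. Then $m$ is a finite constant and $k\le n^{1-1/\alpha-\eps}$, so Theorem \ref{thm:main} applies with $d=\Omega(\log n)$. This completes the proof of Theorem \ref{thm:fixed}.

We end with three further specializations. The first is a finer form of the Gaussian bound.

\begin{corollary}
Let $r=2$, $Q=N(0,\sigma_0^2)$ and $P=N(0,\sigma_1^2)$, with $\sigma_1^2\ge2\sigma_0^2$ fixed and polynomially many tests. Let $\eps=C\sqrt{d\ln\ln n/\ln n}$, with $C$ a large constant. If $1\le k\le n^{\sigma_0^2/\sigma_1^2-2\eps}$, then with high probability the program has a level-$d$ solution.
\end{corollary}
\begin{proof}
Take $\alpha=\alpha^*-1/\ln n$. Then $\E_QL^\alpha=(\sigma_0/\sigma_1)^\alpha(1-\alpha/\alpha^*)^{-1/2}$, so $m=O(\sqrt{\ln n})$. Also $n^{1-1/\alpha}=\Theta(n^{\sigma_0^2/\sigma_1^2})$.
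\end{proof}

\begin{corollary}
Fix $r\ge2$ and $0<\delta<1/2$. With high probability, the number of levels needed to refute a clique of size $(1\pm o(1))n^{1/2-\delta}$ in a random $r$-uniform hypergraph of density $1/2$ is $\Theta((\log n)^{1/(r-1)})$. More precisely, level $d$ fails at $k=n^{1/2-\eps}$ whenever $C(d^{r-1}/\ln n)^{1/r}\le\eps\le1/10$, where $C$ depends only on $r$.
\end{corollary}
\begin{proof}
Let $Q$ be uniform on $\{0,1\}$ and $P$ the point mass at $1$, so that (\ref{supp}) is the clique constraint. Apply Theorem \ref{thm:main} with $\alpha=2$ and $m=5/2$, taking $\eps$ to be a small constant for the first claim. The upper bound is Proposition \ref{prop:upper}(c) with $T=\{1\}$, for which (\ref{hist}) follows from (\ref{supp}).
\end{proof}

For $r=2$ this is the bound of \cite{BHK}. The last corollary, for $r=2$, is the bound of \cite{JPRX} for size exponents below $1/2$. There the size and density are matched in expectation. Here they are imposed as constraints, as are the degrees.

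\begin{corollary}
Fix $0<\gamma_1<\gamma_0$ and $0<\zeta<\min\{1/2,\gamma_1/\gamma_0\}$. Let $Q={\rm Bernoulli}(n^{-\gamma_0})$, $P={\rm Bernoulli}(n^{-\gamma_1})$ and $k=n^\zeta$. For every small enough constant $\eps>0$, with high probability the program has a solution at level $n^{\Omega(1)}$.
\end{corollary}
\begin{proof}
Choose $\alpha$ with $\zeta<1-1/\alpha<\min\{1/2,\gamma_1/\gamma_0\}$. Then $m\le1+n^{(\alpha-1)\gamma_0-\alpha\gamma_1}$, so $\ln m\le n^{-\Omega(1)}$. The hypotheses of Theorem \ref{thm:main} hold when $d$ is a small power of $n$.
\end{proof}

\end{document}
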